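# Minimax Feature Selection for Ultrahigh Dimensional Categorical Data With Many Classes and Arbitrarily Dependent Features

Claude

*Autonomous unpublished manuscript*

Pearson chi-square screening recovers the smallest sufficient model when every relevant feature is marginally associated with the response and every irrelevant feature is marginally independent of it. We study the same problem with neither assumption. Consider $p$ features with $R$ levels and $K$ classes of probability at least $1/(2K)$. Suppose that the true model has size $d$, and that its chi-square association with the response exceeds that of every other model of size at most $d$ by $\delta$. We determine the sample size for exact recovery up to absolute constants, jointly in $(p,d,R,K,\delta)$. This holds when $d\ge2$, both $R^d$ and $p/d$ exceed a constant, and $\delta$ is below a constant. The optimum is attained by a matched-pair procedure that searches over subsets and needs neither $d$ nor $\delta$. We also give examples with many levels in which this procedure is consistent, although no level-invariant marginal index with a nonrandom cutoff is.

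KEY WORDS: Diverging number of classes; Matched pairs; Minimax sample size; Strong screening consistency.

## 1. INTRODUCTION

Sure independence screening (Fan and Lv 2008) was brought to categorical data by Huang, Li, and Wang (2014), hereafter HLW. Their procedure, PC-SIS, thresholds marginal Pearson statistics, and their Theorem 1 shows that some cutoff recovers the true model with probability tending to one. Ni and Fang (2016) replaced the Pearson statistic by information gain. Ni, Fang, and Wan (2017) adjusted it for unequal numbers of levels. Cui, Li, and Zhong (2015) allowed a diverging number of classes with a mean-variance index, and Zhang (2026) used categorical distance correlation. All these indices are marginal. They can give exact recovery only if the relevant features stand out one at a time.

That requirement is restrictive. In keyword classification, an irrelevant character is associated with the class whenever it tends to accompany a relevant one. A relevant character may matter only in combination with others. In addition, the number of classes can be large, a case that HLW left open.

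The closest work on joint selection comes from three directions. First, the true model is a Markov boundary. Gao and Aragam (2021) gave finite-sample guarantees for greedy search, assuming that some relevant feature outscores all irrelevant ones at each step. Lee, Krishnamoorthy, and Piatkowski (2026) worked under a relaxed faithfulness condition. Second, Beretta, Harms, and Koch (2026) found the optimal sample size for approximate feature selection under an arbitrary design, for a noiseless Boolean response. Third, Canonne et al. (2018) showed that testing conditional independence of two binary variables over $N$ strata involves the powers $N^{6/7}$ and $N^{7/8}$; see also Seyfried, Sen, and Tomamichel (2025). Applying such tests feature by feature requires missing features to be individually detectable. Applying them to two whole models with $N$ cells each gives guarantees that require a sample of order at least $N^{4/3}$.

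This article determines the cost of exact recovery with a noisy response and no faithfulness condition. Write $N=R^d$ and $L=d\log(\mathrm ep/d)$. Under the conditions stated in the abstract, the necessary and sufficient sample size is of order
$$
n^*=\min\left\{N^{6/7}L^{1/7}\Big(\frac K\delta\Big)^{8/7},\ N^{7/8}L^{1/8}\,\frac K\delta\right\}+\frac{LK}{\delta}. \tag{1.1}
$$
The powers of $N$ are those of Canonne et al. (2018). The contribution here has three parts. We show that two non-nested models, one of which is sufficient, can be compared at this rate however many features they differ in. We prove a lower bound that matches in all five parameters, with no logarithmic gap. Finally, we show that thresholding a level-invariant marginal index can require polynomially more data, even when the population ranking is correct.

Section 2 presents the procedure and its guarantee. Section 3 treats optimality, and Section 4 concludes. All proofs are in the Appendices.

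## 2. THE MATCHED-PAIR SELECTION PROCEDURE

### 2.1 Model and Margin

Let $(Y_i,X_i)$, $1\le i\le n$, be independent copies of $(Y,X)$, with $Y\in\{1,\dots,K\}$, $X\in\{0,\dots,R-1\}^p$, and $K,R\ge2$. Put $\pi_k=P(Y=k)$ and $\pi_{\min}=\min_k\pi_k$. For a model $\mathcal S\subset\{1,\dots,p\}$, let $\eta_{\mathcal S,k}=P(Y=k\mid X_{(\mathcal S)})$. The model is *sufficient* if $Y\perp X\mid X_{(\mathcal S)}$. As in HLW, we assume that the intersection $\mathcal S_T$ of all sufficient models is sufficient. Write $d_0=|\mathcal S_T|\ge1$.

The population Pearson statistic of $Y$ against $X_{(\mathcal S)}$ is
$$\Delta(\mathcal S)=\sum_k\operatorname{var}(\eta_{\mathcal S,k})/\pi_k .$$
Thus $\Delta_j=\Delta(\{j\})$ is the index of HLW. If $Y\perp X_{(\mathcal S)}\mid X_{(\mathcal S')}$, then $\eta_{\mathcal S,k}=E(\eta_{\mathcal S',k}\mid X_{(\mathcal S)})$, so that
$$
\Delta(\mathcal S')-\Delta(\mathcal S)=\sum_kE(\eta_{\mathcal S',k}-\eta_{\mathcal S,k})^2/\pi_k. \tag{2.1}
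$$
Define the *margin*
$$\delta_T=\Delta(\mathcal S_T)-\max\{\Delta(\mathcal S):|\mathcal S|\le d_0,\ \mathcal S\ne\mathcal S_T\}.$$
By (2.1), a model with $\Delta(\mathcal S)=\Delta(\mathcal S_T)$ is sufficient and hence contains $\mathcal S_T$. The margin is therefore always positive.

### 2.2 Comparing and Selecting Models

To let $\mathcal S'$ challenge $\mathcal S$, put $A_i=X_{i(\mathcal S)}$ and $B_i=X_{i(\mathcal S')}$. Let $b_i$ and $y_i$ be the indicator vectors of $B_i$ and $Y_i$. Within each stratum $\{i:A_i=a\}$, pair the observations uniformly at random, leaving one out if their number is odd. Let $m_a$ be the number of pairs in that stratum. For a pair $e=\{i,i'\}$ with $i<i'$, set $x_e=b_i-b_{i'}$ and $D_e=y_i-y_{i'}$. Define
$$G=\Big(2I+\sum_ex_ex_e^\top\Big)^{-1},\qquad H_{ef}=x_e^\top Gx_f .$$
Let $w_{ef}=1+4/m_a$ if $e$ and $f$ both lie in stratum $a$, and $w_{ef}=1$ otherwise. Let $M$ have zero diagonal and entries $M_{ef}=w_{ef}H_{ef}D_e^\top D_f$ for $e\neq f$. Given $L\ge1$, the test rejects when
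$$
U:=\sum_{e\ne f}M_{ef}>5\|M\|_F\sqrt L+16\|M\|L, \tag{2.2}
$$
where $\|\cdot\|_F$ and $\|\cdot\|$ are the Frobenius and operator norms.

Fix $\alpha\in(0,1)$ and put $L_s=2s\log(\mathrm ep/s)+\log(16/\alpha)$. A nonempty $\mathcal S'$ *beats* $\mathcal S$ if (2.2) holds with $L=L_{|\mathcal S'|}$. The marginal screen is
$$\widehat{\mathcal M}=\{j:\{j\}\text{ beats }\emptyset\}.$$
For a pool $\mathcal M$ of features, let $\widetilde{\mathcal S}(\mathcal M)$ be a smallest subset of $\mathcal M$ that no subset of $\mathcal M$ beats. It exists, because $U=0$ whenever $\mathcal S'\subset\mathcal S$. We write $\widetilde{\mathcal S}$ when the pool contains all features.

*Remark 1.* Pairing within strata is classical, and Seyfried, Sen, and Tomamichel (2025) used it for sparse tables. The ridge hat matrix with its diagonal removed appears in Dovì, Kock, and Mavroeidis (2024). The extra weight $4/m_a$ offsets a negative bias caused by the pairing; see Step 3 of Appendix A.

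### 2.3 Theoretical Properties

Define
$$\rho(N,L)=\frac{N^{3/4}\min(n,N)^{1/8}L^{1/8}+L}{n},\qquad \rho_s=\rho(R^s,L_s).$$

**Theorem 1.** (Strong Screening Consistency Under Arbitrary Dependence) There is an absolute constant $C$ with the following property. For any distribution with a true model $\mathcal S_T$ and $\pi_{\min}>0$, both statements below hold with probability at least $1-\alpha$.

(a) $\{j:\Delta_j\ge C\rho_1/\pi_{\min}\}\subset\widehat{\mathcal M}\subset\{j:\Delta_j>0\}$.

(b) Simultaneously for all pools $\mathcal M\supset\mathcal S_T$,
$$|\widetilde{\mathcal S}(\mathcal M)|\le d_0\qquad\text{and}\qquad\Delta(\mathcal S_T)-\Delta\{\widetilde{\mathcal S}(\mathcal M)\}<C\rho_{d_0}/\pi_{\min}.$$
In particular, $\widetilde{\mathcal S}(\mathcal M)=\mathcal S_T$ if $\delta_T\ge C\rho_{d_0}/\pi_{\min}$.

For comparison, HLW took $K$ fixed and $R=2$, and assumed the following. We split their second condition in two.

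- (C1) All class and feature probabilities are bounded away from 0 and 1.
- (C2a) $\Delta_j=0$ for every $j\notin\mathcal S_T$.
- (C2b) Each relevant feature has a covariance with some class indicator that is bounded away from 0.
- (C3) $\log p=O(n^\xi)$ for some $\xi<1$.

Under these conditions and with $\alpha=1/n$, we have $\rho_1\to0$. Part (a) then gives $P(\widehat{\mathcal M}=\mathcal S_T)\to1$ for any $d_0$. This is their conclusion, with an explicit cutoff.

Part (b) is the main assertion. It needs neither (C2a) nor (C2b), places no lower bound on feature or cell probabilities, and allows $K$ and $R$ to diverge. If only (C2a) fails, the pool can be $\widehat{\mathcal M}$ or the output of PC-SIS. The margin requirement for exact recovery is not implied by HLW's conditions, and it limits $d_0$. The next section shows that it cannot be weakened in the minimax sense once (C2a) is dropped.

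## 3. OPTIMALITY

### 3.1 The Minimax Sample Size

Let $\mathcal P$ be the class of distributions having a true model of size $d$, with $\pi_{\min}\ge1/(2K)$ and $\delta_T\ge\delta$. Let $n^*$ be as in (1.1).

**Theorem 2.** (Minimax Sample Size) There are absolute constants $c_0,C_0>0$ such that the following holds whenever $d\ge2$, $R^d\ge C_0$, $p\ge C_0d$, and $0<\delta\le c_0$.

(a) If $n\ge C_0n^*$ and $\alpha=1/p$, then $P(\widetilde{\mathcal S}\ne\mathcal S_T)\le1/p$ throughout $\mathcal P$.

(b) If $n\le c_0n^*$, then every estimator differs from $\mathcal S_T$ with probability at least $1/2$ under some member of $\mathcal P$. When $K=R=2$, this member can be chosen with all class and feature probabilities in $[0.45,0.55]$ and with $\operatorname{cov}\{X_j,I(Y=1)\}\ge0.2$ for all $j$.

By the last sentence, retaining (C1) and (C2b) does not help in the binary case. Thus (1.1) measures the cost of deleting (C2a) alone. For example, take $K=R=2$, a small fixed $\delta$, and $\log p\asymp n^\xi$ with $0<\xi<1$. The largest recoverable model then has size $\{(7-\xi)/6+o(1)\}\log_2n$. Its table has polynomially more cells than there are observations.

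### 3.2 The Limits of Marginal Indices

Call an index *level-invariant* if it is a function of the contingency table of one feature against $Y$ that is unchanged by permuting the feature's levels. Examples are the Pearson statistic, its $p$-value, and information gain.

**Theorem 3.** (Separation) Fix $\gamma\in(6/7,1)$. There is a sequence of distributions with $R\to\infty$, $p=K=2$, equally likely classes, $\mathcal S_T=\{1\}$, and $\delta_T=\Delta_1-\Delta_2$ equal to a positive constant, such that the following holds for $n=\lfloor R^\gamma\rfloor$.

(a) With $\alpha=1/n$, $P(\widetilde{\mathcal S}=\mathcal S_T)\to1$.

(b) Let $\phi_1,\phi_2$ be the values of any level-invariant index at the two features. For any nonrandom cutoff $c$, we have $P(\{j:\phi_j>c\}=\mathcal S_T)\le1/2+o(1)$. The index and the cutoff may depend on $n$ and on the true distribution.

## 4. CONCLUDING REMARKS

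Two questions remain. First, our results concern sample size and not computing time. Given a bound $\bar d\ge d_0$, the search can be restricted to models of size at most $\bar d$ with no change in the proof. It still takes up to order $|\mathcal M|^{2\bar d}$ comparisons, so preliminary screening remains valuable. Second, Theorem 1 allows arbitrary class probabilities, but we prove optimality only when $\pi_{\min}\ge1/(2K)$. The optimal rate for a given, very unequal class distribution is not determined here.

## APPENDIX A: PROOF OF THEOREM 1

Auxiliary notation is local to each appendix. The theorem rests on the following lemma.

**Lemma 1.** Let $(A_i,B_i,Y_i)$ be independent copies of a finitely valued triple $(A,B,Y)$, and let $L\ge1$.

(i) If $Y\perp B\mid A$, then (2.2) holds with probability at most $\mathrm e^{-L}$.

(ii) Suppose that $Y\perp A\mid B$ and that $A$ and $B$ each take at most $N$ values. Put $\theta=E\|E(y\mid B)-E(y\mid A)\|^2$. If $\theta\ge C\rho(N,L)$ for a large absolute constant $C$, then (2.2) holds with probability at least $1-4\mathrm e^{-L}$.

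The proof has seven steps. Step 1 proves (i), Steps 2–6 prove (ii), and Step 7 deduces the theorem.

*Step 1.* If $\log E\mathrm e^{tZ}\le vt^2$ for $0\le t\le1/b$, then Chernoff's bound at $t=\min\{(L/v)^{1/2},1/b\}$ gives
$$P(Z>2\sqrt{vL}+2bL)\le\mathrm e^{-L}. \tag{A.1}$$
Let $M$ be a fixed symmetric matrix with zero diagonal and eigenvalues $\tau_i$. Let $\epsilon$ be the sign vector of a standard normal vector $z$. Then $\epsilon^\top M\epsilon=(\pi/2)E(z^\top Mz\mid\epsilon)$. Jensen's inequality and $\sum\tau_i=0$ give
$$\log E\mathrm e^{t\epsilon^\top M\epsilon}\le-\tfrac12\sum_i\log(1-\pi t\tau_i)\le5t^2\|M\|_F^2,\qquad |t|\,\|M\|\le1/8. \tag{A.2}$$

Call all the $A_i$, all the $B_i$, and the pairing the *design*. If $Y\perp B\mid A$, the $D_e$ are independent and symmetric given the design. Multiplying them by independent signs preserves their joint law and both norms of $M$. Conditioning on $M$ and applying (A.1) and (A.2) to the signs proves (i).

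*Step 2.* Now assume the conditions of (ii). Put $r=\min(n,N)$ and $s=n\theta$. Since $\theta\le1$, we have $n\ge s\ge CL\ge4$.

The matrix $H$ satisfies $0\preceq H\preceq I$ and has rank at most $r$. Since $\|x_e\|^2\le2$ and $G^{-1}\succeq2I+x_ex_e^\top$,
$$\sum_fH_{ef}^2\le H_{ee}\le\tfrac12,\qquad|H_{ef}|\le\tfrac12. \tag{A.3}$$
We use Schur's inequality $\|J\circ P\|\le\|J\|\max_eP_{ee}$ for the entrywise product of a symmetric $J$ and a positive semidefinite $P$. The matrix $w$ is positive semidefinite with diagonal at most 5, so $0\preceq w\circ H\preceq5I$. Let $J$ be $w\circ H$ with its diagonal removed. Since $w_{ef}\le3$ for $e\ne f$ and $\|D_e\|^2\le2$,
$$\|J\|\le5,\quad\|J\|_F\le3\sqrt r,\quad\|M\|\le10,\quad\|M\|_F\le6\sqrt r. \tag{A.4}$$

Let $\eta$ be the $N\times K$ matrix whose rows are the laws of $Y$ given the values of $B$. Use arbitrary probability vectors for values of probability zero. Given the design, the $D_e$ are independent with means $\mu_e=\eta^\top x_e$, and $\|\mu_e\|^2\le2$. Define
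$$V=\sum_e\|\mu_e\|^2,\qquad F=E(U\mid\text{design})=\sum_{e,f}J_{ef}\mu_e^\top\mu_f .$$
Let $p_a=P(A=a)$ and $\lambda_a=np_a$. Let $Q_a$ be the law of $b_1-b_2$ given $A_1=A_2=a$. Put $v_a=\frac12\int\|\eta^\top x\|^2dQ_a(x)\le1$, so that $s=\sum_a\lambda_av_a$. Finally, set
$$\mathcal E=\sum_a\frac{\lambda_a^2v_a}{\lambda_a+2}.$$
A stratum of size $l$ has at most $\min\{l/2,\binom l2\}$ pairs. This fact and the Cauchy–Schwarz inequality give, respectively,
$$EV\le\sum_av_a\min(\lambda_a,\lambda_a^2)\le3\mathcal E,\qquad\frac{s^2}{s+2N}\le\mathcal E\le s. \tag{A.5}$$
The bound on $EV$ also holds for any smaller sample.

*Step 3.* We show that
$$EF\ge\frac{\mathcal E^2}{128(N+\mathcal E)}. \tag{A.6}$$
By exchangeability, $EF$ equals $c_n=\binom n2\binom{n-2}2\ge3n^4/128$ times the expected contribution of $e=\{1,2\}$ and $f=\{3,4\}$. That contribution is zero unless both are pairs.

In this step, $G$, $V$, and the stratum sizes $n_a$ refer to a randomly paired sample consisting of observations $5,\dots,n$. Let $o_a$ be the smallest odd integer exceeding $n_a$. Adding two observations to stratum $a$ multiplies its number of pairings by $o_a$. Suppose $A_1=A_2=a$ and $A_3=A_4=a'$. A pairing of the reduced sample, extended by $e$ and $f$, then has its original probability times
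$$\frac1{o_ao_{a'}}\quad\text{if }a\ne a',\qquad\frac1{o_a(o_a+2)}\quad\text{if }a=a'.$$
In the second case $w_{ef}=1+4/(\lfloor n_a/2\rfloor+2)\ge1+2/o_a$. The factor times $w_{ef}$ is therefore at least $1/o_a^2$.

If $x_e=x$ and $x_f=x'$, write $q=x^\top Gx\le1$ and $q'=x'^\top Gx'\le1$. By the Woodbury identity, the full-sample entry $H_{ef}$ equals
$$h(x,x')=\frac{x^\top Gx'}{(1+q)(1+q')-(x^\top Gx')^2}=\sum_{l\ge0}\frac{(x^\top Gx')^{2l+1}}{\{(1+q)(1+q')\}^{l+1}}.$$
Each term, multiplied by $x^\top\eta\eta^\top x'$, is a positive semidefinite kernel by the Schur product theorem. In particular, the integrals against $Q_a\otimes Q_a$ are nonnegative, so we may lower their coefficients to $1/o_a^2$. Put $\nu=\sum_a(p_a^2/o_a)Q_a$. Keeping only the term $l=0$ in the second inequality below, we get
$$EF\ge c_nE\iint h(x,x')\,x^\top\eta\eta^\top x'\,d\nu(x)\,d\nu(x')\ge c_nE\operatorname{tr}(\Gamma^\top G\Gamma),$$
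where $\Gamma=\int(1+q)^{-1}xx^\top\eta\,d\nu(x)$. By the Cauchy–Schwarz inequality,
$$E\operatorname{tr}(\Gamma^\top G\Gamma)\ge\frac{\{E\operatorname{tr}(\eta^\top\Gamma)\}^2}{E\operatorname{tr}(\eta^\top G^{-1}\eta)}.$$
The denominator equals $2\|\eta\|_F^2+EV\le2N+3\mathcal E$. Since $q\le1$ and $Eo_a\le\lambda_a+2$,
$$E\operatorname{tr}(\eta^\top\Gamma)\ge\sum_ap_a^2v_aE(1/o_a)\ge\mathcal E/n^2.$$
This proves (A.6).

*Step 4.* Return to the full sample. A superscript $-g$ denotes a quantity recomputed, weights included, after deleting the pair $g$. We show that
$$|F-F^{-g}|\le30,\qquad\sum_g(F-F^{-g})^2\le450V. \tag{A.7}$$
Let $\Lambda=\sum_ex_ex_e^\top$. Since $\Lambda G\Lambda=\Lambda-2I+4G$,
$$F=V-2\|\eta\|_F^2+4\operatorname{tr}(\eta^\top G\eta)+\operatorname{tr}(G\Xi),$$
where
$$\Xi=\sum_{a:\,m_a\ge2}\frac4{m_a}\sum_{e\ne f\text{ in }a}(\mu_e^\top\mu_f)x_ex_f^\top-\sum_e\|\mu_e\|^2x_ex_e^\top .$$
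Put $z=Gx_g$ and $\zeta_g=2\eta^\top z$. The Sherman–Morrison formula gives $G^{-g}=G+zz^\top/(1-H_{gg})$. Hence
$$F-F^{-g}=\|\mu_g\|^2-\frac{\|\zeta_g\|^2+z^\top\Xi^{-g}z}{1-H_{gg}}+\operatorname{tr}\{G(\Xi-\Xi^{-g})\}.$$
Applying the Cauchy–Schwarz inequality within strata gives $|z^\top\Xi^{-g}z|\le5\sum_fH_{gf}^2\|\mu_f\|^2$.

Let $g$ lie in stratum $a$, and let $V_a$ be the part of $V$ coming from that stratum. The last trace equals
$$\frac8{m_a}\sum_fH_{gf}\mu_g^\top\mu_f-\frac4{m_a(m_a-1)}\sum_{e\ne f}H_{ef}\mu_e^\top\mu_f-H_{gg}\|\mu_g\|^2 .$$
Here the sums run over the other pairs of stratum $a$, and terms with empty sums are omitted. By (A.3), its absolute value is at most $\frac52\|\mu_g\|^2+4V_a/m_a$. Altogether,
$$|F-F^{-g}|\le4\|\mu_g\|^2+2\|\zeta_g\|^2+4V_a/m_a+10\sum_fH_{gf}^2\|\mu_f\|^2. \tag{A.8}$$

The matrix $\Lambda$ is a graph Laplacian, so $2G=\int_0^\infty2\mathrm e^{-2t}\mathrm e^{-t\Lambda}dt$ is a stochastic matrix. Thus $\zeta_g$ is a difference of two probability vectors, and $\|\zeta_g\|^2\le2$. Also $4G\Lambda G\preceq\Lambda$, so $\sum_g\|\zeta_g\|^2\le V$. By (A.3), the right side of (A.8) is at most 30, and its sum over $g$ is at most $15V$. This proves (A.7).

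*Step 5.* We next show that $F$ concentrates. Write $\operatorname{Ent}\varphi=E(\varphi\log\varphi)-E\varphi\log E\varphi$. Let $\Phi(u,v)=u\log(u/v)-u+v$, which is jointly convex. We use two standard facts (Boucheron, Lugosi, and Massart 2013, chaps. 4 and 6).

- For a positive function $\varphi$ of independent variables, $\operatorname{Ent}\varphi\le\sum_iE\Phi(\varphi,\varphi_i)$ whenever each $\varphi_i>0$ does not depend on the $i$th variable.
- For bounded $W$, we have $E(W\varphi)\le\operatorname{Ent}\varphi+E\varphi\log E\mathrm e^W$.

Let $\varphi>0$ be a function of the unordered collection of vectors $x_e$, each tagged with its stratum. Let $\mathcal A$ be generated by the $A_i$ and the pairing, and put $\bar\varphi=E(\varphi\mid\mathcal A)$. Then
$$\operatorname{Ent}\varphi=E\operatorname{Ent}(\varphi\mid\mathcal A)+\operatorname{Ent}\bar\varphi .$$
The $x_e$ are independent given $\mathcal A$, so the first term is at most $E\sum_g\Phi(\varphi,\varphi^{-g})$.

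The function $\bar\varphi$ depends only on the counts $m_a$, and hence only on the independent variables $A_i$. Let $\bar\varphi_i$ be its value when the counts are computed without observation $i$. If the stratum of $i$ has odd size, then $\bar\varphi_i=\bar\varphi$. Otherwise $i$ belongs to a pair $g$, and $\bar\varphi_i=E(\varphi^{-g}\mid\mathcal A)$. Each pair arises at most twice, so Jensen's inequality gives $\operatorname{Ent}\bar\varphi\le2E\sum_g\Phi(\varphi,\varphi^{-g})$.

Now take $\varphi=\mathrm e^{tZ}$ and use $\mathrm e^{-x}+x-1\le x^2$ for $|x|\le1$. Provided that $|t(Z-Z^{-g})|\le1$ always holds, we obtain
$$\operatorname{Ent}(\mathrm e^{tZ})\le3t^2E\Big\{\mathrm e^{tZ}\sum_g(Z-Z^{-g})^2\Big\}. \tag{A.9}$$

First let $Z=V$ and $\psi(t)=\log E\mathrm e^{tV}$. Since $\sum_g\|\mu_g\|^4\le2V$, (A.9) gives $(\psi/t)'\le6\psi'$ on $(0,1/2]$. Integrating gives $\psi(t)/t-EV\le6\psi(t)$. By (A.5),
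$$\log E\mathrm e^{V/12}\le\mathcal E. \tag{A.10}$$
Next let $Z=-F$ and $0<t\le1/180$. By (A.7), (A.9), (A.10), and the second fact,
$$\operatorname{Ent}(\mathrm e^{-tF})\le1350t^2E(V\mathrm e^{-tF})\le16200t^2\{\operatorname{Ent}(\mathrm e^{-tF})+\mathcal E\,E\mathrm e^{-tF}\}.$$
Since $16200t^2\le1/2$, the entropy on the right can be absorbed into the left. Integrating as before yields
$$\log E\mathrm e^{t(EF-F)}\le32400\,\mathcal Et^2,\qquad0\le t\le1/180. \tag{A.11}$$

*Step 6.* Condition on the design and write
$$U-F=2\sum_f\Big(\sum_eJ_{ef}\mu_e\Big)^\top(D_f-\mu_f)+\sum_{e,f}J_{ef}(D_e-\mu_e)^\top(D_f-\mu_f).$$
By Hoeffding's lemma and $\|J\|\le5$, the first term has log moment generating function at most $100Vt^2$.

The second term is the conditional expectation, given $D$, of $\sum J_{ef}(D_e-D'_e)^\top(D_f-D'_f)$, where $D'$ is an independent copy of $D$. The differences $D_e-D_e'$ are symmetric with squared norm at most 8. We insert random signs and apply Jensen's inequality, Schur's inequality, (A.2), and (A.4). This bounds the log moment generating function of the second term by $2880rt^2$ for $|t|\le1/320$.

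Apply (A.1) to the negatives of these two terms and to (A.11). By (A.10), we also have $P\{V>12(\mathcal E+L)\}\le\mathrm e^{-L}$. Recall (A.4), (A.6), and $\max(\mathcal E,L)\le s$. With probability at least $1-4\mathrm e^{-L}$, the left side of (2.2) minus its right side is therefore at least
$$\frac{\mathcal E^2}{128(N+\mathcal E)}-C_1\sqrt{(r+s)L} \tag{A.12}$$
for an absolute constant $C_1$. There are two cases.

- If $s\ge N$, then (A.5) gives $\mathcal E^2/(N+\mathcal E)\ge s/18$, while $(r+s)L\le2s^2/C$.
- If $s<N$, then $s\le r$, and (A.5) gives $\mathcal E^2/(N+\mathcal E)\ge s^4/(18N^3)\ge C^4\sqrt{rL}/18$.

In both cases (A.12) is positive for large $C$. This proves Lemma 1.

*Step 7.* There are at most $(\mathrm ep/l)^l$ models of size at most $l$. By Lemma 1(i), the probability that some model beats $\mathcal S_T$ is at most
$$\sum_{l=1}^p(\mathrm ep/l)^l\mathrm e^{-L_l}\le\frac\alpha{16}\sum_{l\ge1}\mathrm e^{-l}<\frac\alpha{16}.$$
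Suppose that $|\mathcal S|\le d_0$ and $\Delta(\mathcal S_T)-\Delta(\mathcal S)\ge C\rho_{d_0}/\pi_{\min}$. By (2.1), Lemma 1(ii) applies with $A=X_{(\mathcal S)}$ and $B=X_{(\mathcal S_T)}$. Thus $\mathcal S_T$ beats all such models, except with probability at most $4(\mathrm ep/d_0)^{d_0}\mathrm e^{-L_{d_0}}\le\alpha/4$. These two events imply part (b).

For part (a), apply the lemma with $A$ constant and $B=X_j$. The total failure probability is at most $4p\,\mathrm e^{-L_1}\le\alpha/4$. ∎

## APPENDIX B: PROOF OF THEOREM 2

Put $\theta=\delta/K$, with $N$ and $L$ as in (1.1). If $n\ge C_0n^*$ and $C_0\ge1$, then $\rho(N,L)\le2C_0^{-7/8}\theta$. For $\alpha=1/p$ we have $L_d\le5L$. Part (a) therefore follows from Theorem 1.

Part (b) takes five steps. Hiding dependent light cells among independent heavy cells by matching three moments follows Canonne et al. (2018). To obtain the full factor $L$, we combine this with a form of secret sharing by linear codes (see Massey 1993). It leaves only well-separated models as plausible candidates.

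*Step 1.* Let $u=\lfloor d/2\rfloor$, $q=d-u$, and $\ell=\lfloor\log_2(p/d)\rfloor$. Call $Z=(X_1,\dots,X_q)$ the selector. From the other features take $u$ blocks of size $2^\ell$, written $X_{gj}$ for $1\le g\le u$ and $j\in\mathbb F_2^\ell$. Any remaining features equal 0 unless stated otherwise.

Let $\mathcal C\subset(\mathbb F_2^\ell)^u$ be a maximal linear subspace in which every nonzero word has more than $u/2$ nonzero blocks. At most $2^{u+\ell u/2}$ words have $u/2$ or fewer nonzero blocks. By maximality, their translates by $\mathcal C$ cover the space. Hence $|\mathcal C|\ge2^{u(\ell/2-1)}$, which is the Gilbert–Varshamov argument. For large $C_0$,
$$\log|\mathcal C|\ge\max(c_1L,\ 8\log2) \tag{B.1}$$
with an absolute constant $c_1>0$. For any word $c$, let $\mathcal S_c$ consist of the selector and the features $X_{gc_g}$. It has size $d$.

*Step 2.* We define a base distribution. Let $\mathcal Z_0=\{z\in\{0,1\}^q:z_1z_2=0\}$, reading $z_2=0$ if $q=1$. Independently draw $Z$ uniformly from $\mathcal Z_0$, fair bits $\sigma_1,\dots,\sigma_u$, and $\omega$ uniformly from the dual code $\mathcal C^\perp$. Modulo 2, set
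$$X_{gj}=\sigma_g+\omega_g\cdot j,\qquad\chi=\sum_iZ_i+\sum_g\sigma_g .$$
Draw $Y$ uniformly from the labels with parity $\chi$.

If $c\in\mathcal C$, then $\chi$ is the parity of $X_{(\mathcal S_c)}$. For every other model $\mathcal S$ of size at most $d$, and every function $\varphi$,
$$E_{\rm base}\{\chi-\varphi(X_{(\mathcal S)})\}^2\ge1/6. \tag{B.2}$$
To see this, consider three cases.

- If $\mathcal S$ omits a selector coordinate, then with probability at least $2/3$ that coordinate is fair given the rest of $Z$, $\sigma$, and $\omega$. So (B.2) holds, whatever the size of $\mathcal S$.
- If $\mathcal S$ omits all of block $g$, then $\sigma_g$ makes $\chi$ fair given $X_{(\mathcal S)}$.
- Otherwise $\mathcal S=\mathcal S_c$ with $c\notin\mathcal C$. Then $\chi$ is the parity of $X_{(\mathcal S)}$ plus $\omega\cdot c$, which is a fair bit independent of $X_{(\mathcal S)}$.

*Step 3.* We add cells that distinguish the codewords. For large $C_0$ we have $R^q\ge\sqrt N\ge\max(20,5u)$. So we can choose disjoint sets $\mathcal Z_1,\dots,\mathcal Z_u$ of selector values, each of size $\lfloor R^q/(5u)\rfloor$, avoiding $\mathcal Z_0$ and $(1,\dots,1)$.

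A *cell of region $g$* is a tuple $(z,v_1,\dots,v_u)$ with $z\in\mathcal Z_g$, $0\le v_g<\lfloor R/2\rfloor$, and $0\le v_{g'}<R$ for $g'\ne g$. The total number $m$ of cells satisfies $N/30\le m\le N$, and each region has $m/u\ge u$ cells. Distribute the cells as evenly as possible among $\lfloor K/2\rfloor$ disjoint pairs of class labels.

In a cell of region $g$, we set $Z=z$, and every feature of block $g'\ne g$ equals $v_{g'}$. In block $g$ we set $X_{gj}=2v_g+(1+W_j)/2$, where $W_j\in\{-1,1\}$. The response is one of the cell's two labels, coded as $Y'\in\{-1,1\}$. For every $c$, the vector $X_{(\mathcal S_c)}$ identifies the cell.

Fix $c\in\mathcal C$ and put
$$h=\min(1,n/m)/200,\qquad\lambda=2^{20}n\theta/m .$$
Take $c_0\le2^{-20}$, so that $m\lambda\le n/K$. Draw the following parameters independently for each cell. The cell is *heavy*, with mass 1, with probability $h$. Otherwise it is *light*, with mass $\lambda$. Draw independent fair signs $s_*$ and $s_j$, $j\in\mathbb F_2^\ell$. Put $t=1$ in a heavy cell, and draw $t$ uniformly from $\{0,2\}$ in a light cell. Given these parameters, let
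$$P(W_{c_g}=x,\,Y'=y)=\frac14\Big\{1+\frac{\sqrt t}4(s_{c_g}x+s_*y)+\frac1{16}s_{c_g}s_*xy\Big\}. \tag{B.3}$$
The other $W_j$ have means $s_j/4$ and are independent of each other and of $(W_{c_g},Y')$. All probabilities in (B.3) are positive. In a light cell $|\operatorname{cov}(W_{c_g},Y')|=1/16$, and hence
$$\operatorname{var}\{P(Y'=1\mid W_{c_g})\}\ge2^{-10}. \tag{B.4}$$

Form a measure from these cells and the base distribution, giving the latter mass $8n$. When $K=R=2$, add two atoms of mass $45n$ each, at $(X,Y)=((0,\dots,0),2)$ and $((1,\dots,1),1)$. Let $P_c$ be the normalized measure.

*Step 4.* We show that $P_c\in\mathcal P$ with probability at least $0.9$. Call a cell *good* if it is light and its label pair has at most $n/K$ heavy cells. A cell shares its label pair with at most $3m/K$ others. By Markov's inequality, it fails to be good with probability at most $4/200$. Consider three events:

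- at least $3m/4$ cells are good;
- at most $n$ cells are heavy;
- every region contains a light cell.

They fail with probabilities at most $16/200$, $1/200$, and $uh^u\le1/200$, respectively. Suppose that all three hold.

The total mass apart from the atoms is then at most $10n$. It follows that $\pi_{\min}\ge1/(2K)$ and that the base distribution has weight at least $0.08$. When $K=R=2$, each atom has probability at least $0.45$. This gives the stated marginal probabilities, and covariances of at least $0.45^2-0.05^2=0.2$.

The model $\mathcal S_c$ is sufficient by construction. Every sufficient model contains the selector, by the first case of Step 2. It also contains $X_{gc_g}$. Indeed, a light cell of region $g$ has two points that differ only in this feature and have different response laws. Thus $\mathcal S_T=\mathcal S_c$.

It remains to check the margin. The Cauchy–Schwarz inequality gives $\sum_ka_k^2/\pi_k\ge(\sum_{k\text{ odd}}a_k)^2$ for any numbers $a_k$. By (2.1), every model covered by (B.2) therefore loses at least $0.08/6\ge\delta$.

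Now let $c'\in\mathcal C$ with $c'\ne c$. The regions with $c'_g\ne c_g$ contain at least $m/4$ good cells. Within such a cell, $X_{(\mathcal S_{c'})}$ is independent of $Y$. Each of the cell's labels has total mass at most $104n/K$: at most $12n/K$ from the base, $2n/K$ from the cells, and $90n/K$ from the atoms. The normalizing constant cancels in (2.1), so (B.4) gives
$$\Delta(\mathcal S_c)-\Delta(\mathcal S_{c'})\ge\frac m4\cdot\frac{2^{-10}\lambda}{104n/K}\ge\delta .$$

*Step 5.* Observe a Poisson process whose intensity is the unnormalized measure. Let $Q_c$ be its law, averaged over the cell parameters. Define $Q_*$ in the same way but with $t=1$ in every cell. Since (B.3) factorizes at $t=1$, the law $Q_*$ does not depend on $c$. Under both laws, different cells are independent.

Let $f_l$ and $f_l^*$ be the averaged laws of $l$ draws from (B.3), for $t$ uniform on $\{0,2\}$ and for $t=1$, respectively. Expand the product of the $l$ factors and average over the signs. Only even powers of $\sqrt t$ survive. For $l\le3$ the result is affine in $t$, and $Et=1$, so $f_l=f_l^*$. For every $l$, (B.3) gives $f_l/f_l^*\le4^l$. Given the cell count $l$, the other $W_j$ are independent of these draws and have the same law under $Q_c$ and $Q_*$.

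By convexity, each cell contributes at most $\lambda\log4$ to the Kullback–Leibler divergence $\mathrm{KL}(Q_c\|Q_*)$. If $\lambda\le1$, we can also bound its contribution by the chi-square divergence. Keeping only the heavy component in the denominator, this is at most
$$\sum_{l\ge4}\frac{(\lambda^l/l!)^2\,16^l}{h\,\mathrm e^{-1}/l!}\le\frac{\mathrm e^{17}\lambda^8}h .$$
If $\lambda>1$, the right side exceeds the first bound. So in all cases
$$\mathrm{KL}(Q_c\|Q_*)\le C_2\min\Big\{n\theta,\ \frac{(n\theta)^8}{N^6\min(n,N)}\Big\}$$
for an absolute constant $C_2$. If $n\le c_0n^*$, then $n$ is at most $2c_0$ times one of the two summands of (1.1). In either case the last minimum is at most $2c_0L$.

Let $c$ be uniform on $\mathcal C$. By Fano's inequality, any rule identifies $c$ with probability at most
$$\frac{\max_c\mathrm{KL}(Q_c\|Q_*)+\log2}{\log|\mathcal C|}.$$
By (B.1), this is at most $1/4$ for small $c_0$.

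The process has at least $n$ points with probability at least $5/6$, by Chebyshev's inequality. Given the parameters and this event, $n$ of its points chosen at random form an independent sample from $P_c$. Suppose that an estimator succeeded with probability above $1/2$ under every distribution of Step 4. It would then identify $c$ with probability at least $0.9\cdot\frac56\cdot\frac12>\frac14$, a contradiction. ∎

## APPENDIX C: PROOF OF THEOREM 3

The argument uses the moment-matching method of Valiant (2011) for symmetric statistics. It has two steps.

*Step 1.* Fix an integer $k$ with $k/(k+1)>\gamma$, and let $m\to\infty$. For $x=1,\dots,k$, let group $x$ consist of $2m\,k!\binom kx/x$ levels, each of probability $x/\{2m\,k!(2^k-1)\}$. This defines a law $\nu$ on $R\asymp m$ levels. The odd groups have total probability $2^{k-1}/(2^k-1)$. In each group, give half of the levels color 1 and the other half color 2.

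Draw $X_1$ from $\nu$. Let $Y$ be the color of $X_1$ if its group is odd, and a fair choice otherwise. Generate $X_2$ from $X_1$ alone, as follows. If $X_1$ is in an odd group, then with probability $1-2^{1-k}$ draw $X_2$ from $\nu$ conditioned on the even groups and on the color of $X_1$. In all other cases draw $X_2$ from $\nu$ conditioned on the odd groups.

Then $X_2$ has law $\nu$. Given $X_2$, the response equals its color on even groups and is fair on odd groups. Hence
$$\Delta_1=\frac{2^{k-1}}{2^k-1},\qquad\Delta_2=\frac{2^{k-1}-1}{2^k-1},\qquad\mathcal S_T=\{1\}.$$
Since $\gamma>6/7$, we have $\rho_1\to0$. Theorem 1 now gives part (a).

*Step 2.* Take a Poisson number of observations with mean $2n$. A level in group $x$ then has mean count $\lambda x$, where $\lambda\asymp n/R\to0$. For $(s,t)\ne(0,0)$, let $N_j(s,t)$ count the levels of feature $j$ observed $s$ times in class 1 and $t$ times in class 2.

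A binomial law with success probability $\beta$ is within total variation distance $\beta$ of the Poisson law with the same mean (Barbour and Hall 1984). Apply this to the number of occupied levels of each group and color. It shows that the array $N_j$ is within $O(\lambda)$ of an array of independent Poisson variables with the same means.

With $l=s+t$, the difference $|EN_1(s,t)-EN_2(s,t)|$ equals
$$2m\,k!\,\Big|\tfrac12I(st=0)-\binom ls2^{-l}\Big|\,\frac{\lambda^l}{l!}\,\Big|\sum_{x=1}^k(-1)^x\binom kxx^{l-1}\mathrm e^{-\lambda x}\Big| .$$
This vanishes for $l=1$. For $l\ge2$, expand the exponential and use $\sum_{x=1}^k(-1)^x\binom kxx^i=0$ for $1\le i<k$. Only powers of $\lambda$ of order at least $k+1$ remain. The differences therefore sum over $(s,t)$ to $O(m\lambda^{k+1})=O(n^{k+1}/R^k)=o(1)$. The total variation distance between Poisson laws is at most the difference of their means. So the laws of $N_1$ and $N_2$ are within $o(1)$.

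With probability tending to one there are at least $n$ observations. Subsampling $n$ of them acts on both arrays by the same Markov kernel, so the same conclusion holds at sample size $n$. A level-invariant index is a function of the array. Hence $P(\phi_1>c)-P(\phi_2>c)\to0$, uniformly over the index and $c$. Consequently,
$$P(\phi_1>c\ge\phi_2)\le\min\{P(\phi_1>c),\,1-P(\phi_2>c)\}\le1/2+o(1).\qquad∎$$
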